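\documentclass[reprint,aps,pra]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\epsilon}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{States that are robustly determined by their marginals\\ are efficiently cross-device verifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two remote parties hold copies of unknown $n$-qubit states $\rho$ and $\sigma$ and can communicate only classically. We prove that they can estimate the fidelity of these states in quantum polynomial time whenever $\rho$ is robustly determined, among all states, by polynomially many known and efficiently measurable observables, such as its few-body marginals. The state $\sigma$ is arbitrary. This covers the unique ground state of any unknown local Hamiltonian with an inverse-polynomial gap, on any interaction graph, with no condition on entanglement, magic or realness. Unless the gapped local Hamiltonian problem is in QCMA, some of these states have no polynomial-size preparation circuit that could be learned and shared. If the excess energy of $\rho$ is $\tau$ times the gap, the error grows by at most $2\sqrt\tau$, which is optimal up to a constant for protocols with polynomially many copies. We also prove a converse for pure $\rho$, for protocols in which the second party makes only two-outcome measurements on single copies. In that model, efficient equality testing, efficient inner product estimation and the efficient generation of determining observables are equivalent.
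\end{abstract}
\maketitle

\section{Introduction}

Cross-device verification asks two laboratories to quantify the similarity of their quantum states using local operations and classical communication (LOCC)~\cite{El20}. For pure states this is the problem of distributed inner product estimation (DIPE). It takes exponentially many copies in general~\cite{ALL22}, so the question is which states admit an efficient protocol.

The known answers rely on structure that also makes the states classically tractable. One-dimensional states with short-range correlations can be compared through local data~\cite{Cr10,Ve24}. Pauli sampling handles states of low magic that are also weakly entangled or real~\cite{Hi25}; see Ref.~\cite{Kn25} for a review. Denzler, Varona, Guaita and Carrasco~\cite{DVGC25} asked whether verification is possible when the parties cannot ``learn and share'' their states. They showed that their Pauli sampling protocol, rDIPE, is efficient on the class CW of $W$ states rotated by real Clifford gates. This class defeats learning methods based on low entanglement or on few $T$ gates, although its members still have short circuits. They left the extension to broader classes open.

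In this work we show that it suffices for one of the two states to be \emph{determined} by its few-body marginals, even if there is no efficient way to reconstruct it from them. Our main result, Theorem~\ref{thm:main}, makes no assumption on the states. It gives a polynomial-time LOCC protocol whose output lies, up to a small error, between the true fidelity and the largest fidelity compatible with the marginals of $\rho$. When the marginals determine $\rho$, the two bounds meet. This happens for unique ground states of local Hamiltonians with an inverse-polynomial gap, and neither party needs to know the Hamiltonian. Theorem~\ref{thm:char} shows that, once general observables are allowed in place of marginals, this condition is also necessary for pure states within a natural class of protocols.

It is well known that gapped ground states are determined by their marginals~\cite{Cr10,Ha17,YW23}. Comparing marginals then distinguishes equal states from distant ones, and a similar test works for Gibbs states~\cite{Bl26}. Such tests do not estimate the fidelity. An admixture of one percent of a highly excited state changes the energy by more than the gap, so an energy witness cannot tell fidelity $0.99$ from fidelity $0$. One could try to learn the Hamiltonian and then run phase estimation. However, reconstruction from the correlation matrix of an eigenstate requires that the state single out its Hamiltonian~\cite{QR19}, which fails already for product states. Searching directly over states with the given marginals runs into a QMA-complete consistency problem~\cite{Liu06}. We know of no earlier polynomial-time DIPE protocol for general gapped ground states.

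Our starting point is Alberti's variational formula for the fidelity~\cite{Al83}, which has also been used in variational quantum estimators~\cite{GPSW24}. Restricted to few-body operators, it is a convex program over \emph{positive} local Hamiltonians, and positivity is intractable to check. We never check it. Each party filters its own state with a trial Hamiltonian, and a multiplicative weights rule adjusts the Hamiltonian until the filtered states together reproduce the marginals of $\rho$. The use of regret bounds to build an indistinguishable model comes from classical hard-core and regularity lemmas~\cite{Im95,TTV09}; Ref.~\cite{MPV24} relates these to the Hellinger distance. What is new here is a pair of filters that makes the argument work for noncommuting states held in different laboratories.

There are limitations. The main protocol is interactive and needs a quantum computer in each laboratory. Theorem~\ref{thm:oneway} reduces one party to single-qubit measurements and a single message, under a stronger promise. The protocol does not check the promise on $\rho$, and without it the output is only an upper bound on the fidelity. Finally, robustness holds with respect to energy. Under a standard cryptographic assumption, it cannot hold with respect to trace distance.

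\section{The mDIPE algorithm and its complexity}\label{sec:main}

Alice holds copies of $\rho$ and Bob holds copies of $\sigma$. For positive semidefinite operators we use the unsquared fidelity
\[
F(\omega,\sigma)=\|\sqrt\omega\sqrt\sigma\|_1=\tr\sqrt{\sqrt\sigma\,\omega\sqrt\sigma}.
\]
If $\rho$ is pure, then $F(\rho,\sigma)^2=\tr(\rho\sigma)$. The last expression shows that $F$ is monotone and concave in $\omega$. For all $X>0$ and $A\ge0$,
\begin{align}
F(\rho,\sigma)&\le\tfrac12\big[\tr(\rho X)+\tr(\sigma X^{-1})\big],\label{eq:alberti}\\
F(A\sigma A,\sigma)&=\tr(\sigma A).\label{eq:filter}
\end{align}
The first relation follows from the Cauchy--Schwarz inequality applied to $\sqrt\rho X^{1/2}$ and $X^{-1/2}\sqrt\sigma$. The second holds because $\sqrt\sigma A\sigma A\sqrt\sigma=(\sqrt\sigma A\sqrt\sigma)^2$.

On states, $\arccos F$ is a metric with values in $[0,\pi/2]$~\cite{NC}, and on that interval $|\cos x-\cos y|\le\sin|x-y|$. Hence $d=\sqrt{1-F^2}$ is a metric, and
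\begin{equation}\label{eq:cont}
|F(\rho,\sigma)-F(\rho',\sigma)|\le d(\rho,\rho').
\end{equation}

By an \emph{observable} we mean a Hermitian contraction $P=\bra0U\ket0$, specified by a circuit $U$ acting on the system and on ancillas prepared in $\ket0$. A \emph{dictionary} is a list $\cP=(P_0,\dots,P_m)$ of observables known to both parties, with $P_0=I$. The main example is the dictionary $\cP_k$ of all Pauli strings of weight at most a constant $k$. For Hermitian $Y$ we write
\[
\|Y\|_\cP=\max_a|\tr(P_aY)|.
\]
The largest fidelity compatible with the expectation values of $\rho$, at resolution $\delta$, is
\[
F_\delta(\rho,\sigma)=\max\{F(\rho',\sigma):\|\rho'-\rho\|_\cP\le\delta\},
\]
where $\rho'$ ranges over all states.

\begin{thm}\label{thm:main}
Let $\cP$ be a dictionary whose circuits have size at most $s$. Let $0<\delta\le\ep\le1/2$ and $0<\gamma<1/2$. There is an LOCC protocol, {\rm mDIPE}, that for all $n$-qubit states $\rho,\sigma$ outputs $f$ with
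\begin{equation}\label{eq:sandwich}
F(\rho,\sigma)-\ep\le f\le F_\delta(\rho,\sigma)+\ep
\end{equation}
with probability at least $1-\gamma$. It acts on one copy at a time and runs in time $\poly(n,m,s,1/\delta,\log(1/\gamma))$. It uses $O(mN)$ copies, where
\[
N=O\big(\delta^{-2}\ep^{-6}\log(m/\gamma)\big).
\]
For $\cP=\cP_k$, a variant uses only $O(9^kN)$ copies.
\end{thm}

The letter m stands for moment matching. To describe the protocol, put $\eta=\ep/2$ and $B=4/\delta$, and define
\[
\xi(x)=\max\{x,\eta\},\qquad
q(x)=\begin{cases}1,&x\le0,\\1-x/\eta,&0\le x\le\eta,\\0,&x\ge\eta.\end{cases}
\]
In round $t=1,\dots,N$ the parties agree on a trial Hamiltonian $H_t=\sum_a\theta_{t,a}P_a$ with $\sum_a|\theta_{t,a}|\le B$. It need not be positive. It defines the operators
\[
X_t=\xi(H_t),\qquad A_t=X_t^{-1},\qquad Q_t=q(H_t),
\]
and the unnormalized state
\begin{equation}\label{eq:omega}
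\omega_t=A_t\sigma A_t+Q_t\rho Q_t .
\end{equation}
Bob can measure the first term and Alice the second. Thus they can estimate the numbers $\tr[P_a(\rho-\omega_t)]$ by LOCC and use them to choose $H_{t+1}$. We denote averages over the rounds by
\[
\bar\omega=\frac1N\sum_t\omega_t,\qquad
\bar a=\frac1N\sum_t\tr(\sigma A_t).
\]
The output $f$ is Bob's estimate of $\bar a$. Appendix~\ref{app:alg} gives the update rule and the circuits, and proves the following regret bound.

\begin{lemma}\label{lem:regret}
With the resources stated in Theorem~\ref{thm:main}, and with probability at least $1-\gamma$, one has $|f-\bar a|\le\eta$ and
\begin{equation}\label{eq:regret}
\frac1N\sum_t\tr[H_t(\rho-\omega_t)]\le\eta-B\|\rho-\bar\omega\|_\cP .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the conclusions of Lemma~\ref{lem:regret}. For every real $x$,
\[
x\,[1-q(x)^2]\ge\xi(x)-\eta,\qquad \frac{x}{\xi(x)^2}\le\frac1{\xi(x)}.
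\]
In the first inequality the left side equals $x$ for $x\ge\eta$. For $x\le\eta$ the left side is nonnegative and the right side is zero. The second inequality says that $x\le\xi(x)$. Both filters commute with $H_t$, so
\begin{align*}
\tr[H_t(\rho-\omega_t)]&=\tr[\rho H_t(I-Q_t^2)]-\tr(\sigma H_tA_t^2)\\
&\ge\tr(\rho X_t)-\eta-\tr(\sigma A_t).
\end{align*}
Put $\bar x=N^{-1}\sum_t\tr(\rho X_t)$ and $r=\|\rho-\bar\omega\|_\cP$. Averaging over $t$ and using Eq.~\eqref{eq:regret} gives
\begin{equation}\label{eq:key}
\bar x+Br\le\bar a+2\eta .
\end{equation}
Both terms on the left are nonnegative, and each of them gives one half of the theorem.

For the lower bound, average Eq.~\eqref{eq:alberti} over $X=X_t$. Together with Eq.~\eqref{eq:key}, this gives
\[
F(\rho,\sigma)\le\tfrac12(\bar x+\bar a)\le\bar a+\eta\le f+\ep .
\]

For the upper bound, let $z=\tr\bar\omega>0$ and $\rho'=\bar\omega/z$. Concavity, monotonicity and Eq.~\eqref{eq:filter} yield
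\begin{equation}\label{eq:dual}
\bar a=\frac1N\sum_tF(A_t\sigma A_t,\sigma)\le F(\bar\omega,\sigma)=\sqrt z\,F(\rho',\sigma).
\end{equation}
Since $P_0=I$, we have $|z-1|\le r$, and therefore $\bar a\le\sqrt z\le1+r/2$. Equation~\eqref{eq:key} now gives $Br\le3/2+r/2$. As $B\ge8$, it follows that $r\le2/B=\delta/2$. Moreover $\|\rho'-\bar\omega\|_1=|z-1|$, so
\[
\|\rho'-\rho\|_\cP\le|z-1|+r\le\delta .
\]
Thus $\rho'$ is admissible in the definition of $F_\delta$. By Eq.~\eqref{eq:dual},
\[
f\le(1+\delta/4)F_\delta(\rho,\sigma)+\eta\le F_\delta(\rho,\sigma)+\ep.\qedhere
\]
\end{proof}

\section{The LD family of states}

We now identify the states for which the two sides of Eq.~\eqref{eq:sandwich} are close for every $\sigma$.

\begin{defi}\label{def:LD}
The ambiguity of a state $\rho$ with respect to $\cP$ is
\[
u_\delta(\rho)=\max\{d(\rho,\rho'):\|\rho'-\rho\|_\cP\le\delta\},
\]
where $\rho'$ ranges over all states. A family of states is \emph{locally determined} {\rm(LD)} if there are a constant $k$ and a polynomial $p$ such that, for $\cP=\cP_k$ and every $\ep>0$, all its $n$-qubit members satisfy $u_\delta(\rho)\le\ep$ at $\delta=1/p(n,1/\ep)$.
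\end{defi}

\begin{prop}\label{prop:eff}
For all $\rho$ and $\sigma$, with probability at least $1-\gamma$,
\begin{equation}\label{eq:error}
-\ep\le f-F(\rho,\sigma)\le u_\delta(\rho)+\ep .
\end{equation}
In particular, if $\rho$ belongs to an {\rm LD} family and $\sigma$ is arbitrary, then $F(\rho,\sigma)$ can be estimated by LOCC to additive error $\ep$ in time $\poly(n,1/\ep,\log(1/\gamma))$.
\end{prop}

\begin{proof}
Equation~\eqref{eq:cont} gives $F_\delta(\rho,\sigma)\le F(\rho,\sigma)+u_\delta(\rho)$. For the last claim, run mDIPE with accuracy $\ep/2$ and $\delta=\min\{\ep/2,1/p(n,2/\ep)\}$.
\end{proof}

The parties need not know which of their states satisfies the promise. They can run the protocol in both directions and keep the smaller output.

We call $H=\sum_ah_aP_a$ \emph{$\Lambda$-gapped} if it has a unique ground state $\psi$, with energy $E_0$, and a spectral gap $\Delta$ such that $\sum_a|h_a|\le\Lambda\Delta$. Only the bound $\Lambda$ is known to the parties. We write $\psi$ also for the projector $\ket\psi\bra\psi$.

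\begin{prop}\label{prop:gap}
Let $H$ be $\Lambda$-gapped, and let $\rho$ be any state with $\tr(\rho H)\le E_0+\tau\Delta$. Then
\[
u_\delta(\rho)\le2\sqrt\tau+\sqrt{\delta\Lambda}.
\]
In particular, for every constant $k$ and polynomial $\Lambda(n)$, the ground states of $\Lambda$-gapped $k$-local Hamiltonians form an {\rm LD} family.
\end{prop}

\begin{proof}
We use the usual energy witness $I-\psi\le(H-E_0)/\Delta$~\cite{Cr10,Ha17}. It gives $d(\rho,\psi)^2\le\tau$. If $\|\rho'-\rho\|_\cP\le\delta$, it also gives $d(\rho',\psi)^2\le\tau+\delta\Lambda$. The triangle inequality completes the proof.
\end{proof}

Here $k$-local refers only to the weight of the terms. The Hamiltonian may be frustrated, long-ranged and complex. One example is the output of an unknown constant-depth circuit $U$ with arbitrary connectivity, for which $H=\sum_iU\ket1\bra1_iU^\dagger$. Another is a nondegenerate excited state of a local Hamiltonian $H'$, if its energy $E$ is separated from the rest of the spectrum by an inverse polynomial. In that case one takes $H=(H'-E)^2$.

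A standard argument indicates that these states are beyond the reach of methods that learn a preparation circuit.

\begin{prop}\label{prop:qcma}
Fix $k$ and a polynomial $\Lambda(n)$. Suppose that every ground state of a $\Lambda$-gapped $k$-local Hamiltonian has squared fidelity at least $1/2$ with the output of a polynomial-size circuit. Then the local Hamiltonian problem, restricted to these Hamiltonians, is in {\rm QCMA}.
\end{prop}

\begin{proof}
The circuit is the classical witness. The verifier runs it and measures the energy by phase estimation. In a yes instance the result is below the threshold with probability close to $1/2$ or more. In a no instance this probability is small for every circuit.
\end{proof}

The local Hamiltonian problem with an inverse-polynomial gap is studied in Ref.~\cite{ABBS22}, and we know of no QCMA protocol for it. Matrix product states of polynomial bond dimension, states with polynomially many $T$ gates, and the CW states all have polynomial-size circuits.

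We next show that determining observables are necessary in a natural model. Call an LOCC protocol \emph{binary} if Bob's only quantum operations are two-outcome measurements, each on a fresh single copy. Their circuits may depend on all earlier classical data. Alice may perform any efficient quantum computation on her copies. The general version of mDIPE is binary.

\begin{thm}\label{thm:char}
For a family $\mathcal C$ of pure states, the following are equivalent. In each statement Alice holds copies of an unknown $\psi\in\mathcal C$, the accuracy $\ep$ is an input, and the running time is $\poly(n,1/\ep)$.
\begin{enumerate}
\item[(a)] A binary protocol accepts $\sigma=\psi$ with probability at least $2/3$. It accepts every state $\sigma$ with $\tr(\psi\sigma)\le1-\ep$ with probability at most $1/3$.
\item[(b)] Alice alone can output a dictionary and a number $\delta\ge1/\poly(n,1/\ep)$ such that $u_\delta(\psi)^2\le\ep$ with probability at least $9/10$.
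\item[(c)] For every state $\sigma$, a binary protocol estimates $\tr(\psi\sigma)$ to error $\ep$ with probability at least $2/3$.
\end{enumerate}
\end{thm}

\begin{proof}
For (c)$\Rightarrow$(a), estimate the overlap to error $\ep/3$ and compare it with $1-\ep/2$. The implication (a)$\Rightarrow$(b) is proved in Appendix~\ref{app:dict}. For (b)$\Rightarrow$(c), Alice generates a dictionary with $u_\delta(\psi)\le\ep/4$ and sends it to Bob. They run mDIPE with accuracy $\ep/4$, resolution $\min\{\delta,\ep/4\}$ and $\gamma=1/10$, and clip $f$ to $[0,1]$. By Eq.~\eqref{eq:error}, $|f^2-\tr(\psi\sigma)|\le\ep$ with probability at least $4/5$.
\end{proof}

The CW states fit into this theorem, with a dictionary that depends on the state. For a real state $\psi$, Bell sampling returns a Pauli string $P$ with probability $\langle P\rangle_\psi^2/2^n$. Under this distribution $\tr(\psi\sigma)=\E[\langle P\rangle_\sigma/\langle P\rangle_\psi]$~\cite{FL11,Hi25}. For CW states every nonzero $\langle P\rangle_\psi$ has modulus at least $1/n$~\cite{DVGC25}, so (c) holds.

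\section{Robustness}

Propositions~\ref{prop:eff} and~\ref{prop:gap} allow for imperfect preparation. Let $H$ be $\Lambda$-gapped with $\Lambda\ge1$, and suppose that $\tr(\rho H)\le E_0+\tau\Delta$. Choosing $\delta=\ep^2/\Lambda$ gives
\begin{equation}\label{eq:robust}
-\ep\le f-F(\rho,\sigma)\le2\sqrt\tau+2\ep
\end{equation}
for every $\sigma$. The errors in $\rho$ may be coherent or incoherent. The parameter $\tau$ may be a constant independent of $n$, and the parties need not know it. Since $\rho$ is within trace distance $\sqrt\tau$ of a pure state, $f^2$ also estimates $\tr(\rho\sigma)$ to error $O(\sqrt\tau+\ep)$.

The next two statements, proved in Appendix~\ref{app:lower}, show that this guarantee has the right form. First, the dependence on $\tau$ is optimal up to a constant.

\begin{prop}\label{prop:tight}
There is a fixed $2$-local Hamiltonian $H$ on $n+1$ qubits, with a unique ground state, $E_0=0$ and $\Delta=1$, for which the following holds for every $0<\tau<1$. Suppose an LOCC protocol estimates $F(\rho,\sigma)$ to error $\sqrt\tau/3$, with probability $9/10$, for all pure $\rho,\sigma$ with $\tr(\rho H)\le\tau$. Then it uses $\Omega(2^{n/2})$ copies.
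\end{prop}

Second, low energy cannot be replaced by closeness to the ground state. This differs from the behaviour of rDIPE on CW states~\cite{DVGC25}.

\begin{prop}\label{prop:prs}
Assume that quantum-secure one-way functions exist. There is a polynomial $\Lambda(n)$ such that the following holds for every constant $0<\tau<1$. No polynomial-time LOCC protocol estimates $F(\rho,\sigma)$ to error $1/3$, with probability $9/10$, for all pure $\rho,\sigma$ that each have squared fidelity at least $1-\tau$ with the ground state of some $\Lambda$-gapped $5$-local Hamiltonian.
\end{prop}

\section{Reduction of required resources}

For lattice Hamiltonians with a constant gap one has $\Lambda=O(n)$. Equation~\eqref{eq:robust} is then achieved with $O(n^2\ep^{-10}\log n)$ copies. For fixed $\ep$, this is of the same order as the standard cost of measuring the marginals to resolution $\delta$.

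Alice needs a quantum computer only to apply the filter $Q_t$, which deals with the negative part of $H_t$. If the energy witness is a sum of squares, she can do without it. We say that $K$ is a \emph{sum of squares of size $R$} if
\[
K=K(Y):=\sum_{a,b}Y_{ab}P_aP_b,\qquad Y\ge0,\quad\tr Y\le R,
\]
where $P_a,P_b\in\cP_k$. Every such $K$ is positive semidefinite.

\begin{thm}\label{thm:oneway}
Suppose that there are a pure state $\psi$ and a sum of squares $K_0$ of size $R$, both unknown, with
\[
K_0\ge I-\psi,\qquad\tr(\rho K_0)\le\tau .
\]
There is a protocol in which Alice makes only single-qubit Pauli measurements and sends one message. For every $\sigma$, Bob then outputs $f$ with $-\ep\le f-F(\rho,\sigma)\le2\sqrt\tau+\ep$, with probability at least $1-\gamma$. The running time is $\poly(n^k,R,1/\ep,\log(1/\gamma))$.
\end{thm}

\begin{proof}
Let $\eta=\ep/4$. On the convex set $\{Y\ge0:\tr Y\le R/\eta+1\}$ define
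\[
2\Phi(Y)=\tr[\rho\,(K(Y)+\eta)]+\tr[\sigma\,(K(Y)+\eta)^{-1}].
\]
By Eq.~\eqref{eq:alberti}, $\Phi\ge F(\rho,\sigma)$ everywhere.

Put $F_0=F(\psi,\sigma)$ and $\lambda=1/(\sqrt\tau+\eta)$. The operator $K=\lambda K_0+F_0I$ has size at most $R/\eta+1$, and
\[
K+\eta\ge(F_0+\eta)\psi+\lambda(I-\psi).
\]
Since inversion reverses the operator order, the second term of $2\Phi$ is at most $F_0^2/(F_0+\eta)+1/\lambda$. The first is at most $\lambda\tau+F_0+\eta$. Each is bounded by $F_0+\sqrt\tau+\eta$. Also $d(\rho,\psi)^2\le\tau$, so Eq.~\eqref{eq:cont} gives
\[
\min\Phi\le F(\rho,\sigma)+2\sqrt\tau+\eta .
\]

The function $\Phi$ is convex, because inversion is operator convex. With $A=(K(Y)+\eta)^{-1}$, its derivative with respect to $Y_{ab}$ is
\[
\tfrac12\tr[P_aP_b(\rho-A\sigma A)].
\]
Alice sends the expectation values of all Pauli strings of weight at most $2k$, to inverse-polynomial accuracy. The operator $A$ is the filter of Appendix~\ref{app:alg} for the Hamiltonian $K(Y)+\eta$. Bob can therefore evaluate $\Phi$ and its gradient to inverse-polynomial accuracy.

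The diameter $D$ of the domain and the Lipschitz constant $L$ of $\Phi$ are polynomially bounded. Projection onto the domain is a classical eigenvalue computation. After $T$ steps of projected gradient descent with gradient errors at most $\nu\le L$, the averaged iterate is within $O(DL/\sqrt T+D\nu)$ of the minimum~\cite{SB14}. Bob makes this quantity at most $\eta$ and outputs an estimate of $\Phi$ at that point, with error at most $\eta$.
\end{proof}

If $H$ is $k$-local and has a nondegenerate eigenvalue $E$ at distance $\Delta$ from the rest of its spectrum, one can take $K_0=(H-E)^2/\Delta^2$. The promise then bounds the mean square energy error. It holds with $\tau=0$ for all exact ground states in Proposition~\ref{prop:gap}.

If $H=\sum_ih_i$ is frustration free, with $k$-local terms $h_i\ge0$ and a unique ground state, one can take $K_0=\sum_i(\sqrt{h_i})^2/\Delta$. A bound on the mean energy is then enough.

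In both cases Alice can undo single-qubit depolarizing noise of any known constant rate below one by rescaling her data. Bob then estimates the fidelity with her noiseless state.

\section{Conclusions}

If few-body marginals robustly determine a state, its fidelity with any state in another laboratory can be estimated efficiently by classical communication. For gapped ground states this requires neither a preparation circuit nor knowledge of a parent Hamiltonian. For pure states and binary protocols, estimating the overlap is only polynomially harder than testing equality.

We make no claim of confidentiality. In fact, Bob's filters can turn his state into Alice's. Let $\rho=\psi$ be pure, let $F=F(\psi,\sigma)>\ep$, and put $\omega_B=N^{-1}\sum_tA_t\sigma A_t$. The proof of Theorem~\ref{thm:main} gives $\omega_B\le2\rho'$ and $\tr\omega_B\ge\bar a^2\ge(F-\ep)^2$. Hence the normalized state $\omega_B$ has infidelity at most $2u_\delta(\psi)^2/(F-\ep)^2$ with $\psi$.

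Our results do not cover states that their marginals leave ambiguous. Examples are typical thermal states at a fixed temperature, and logical states of a topological code with unknown logical operators. It also remains open whether one message suffices under the energy promise of Eq.~\eqref{eq:robust} alone, and whether Theorem~\ref{thm:char} extends to measurements with exponentially many outcomes.

\appendix

\section{The mDIPE algorithm}\label{app:alg}

Let $S_1,\dots,S_M$, with $M=2m+2$, be the observables $\pm P_a$. With $\eta$ and $B$ as in Sec.~\ref{sec:main}, set
\begin{gather*}
G=17+16/\eta^2,\qquad \ell=\ln\frac{2(M+1)}{\gamma},\\
N=\left\lceil\frac{72B^2G^2\ell}{\eta^2}\right\rceil,\qquad
\alpha=\frac1G\sqrt{\frac{2\ln M}{N}}.
\end{gather*}

\medskip\noindent\textbf{Algorithm (mDIPE).} Start from the uniform distribution $w_1$ on $\{1,\dots,M\}$. For $t=1,\dots,N$:
\begin{enumerate}
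\item Set $H_t=B\sum_jw_{t,j}S_j$.
\item For each $j$, Alice makes single-shot estimates of $\tr(S_j\rho)$ and $\tr(S_jQ_t\rho Q_t)$. Bob makes a single-shot estimate of $\tr(S_jA_t\sigma A_t)$.
\item They exchange the results and combine them into estimates $\hat g_{t,j}$ of $g_{t,j}=\tr[S_j(\rho-\omega_t)]$.
\item They set $w_{t+1,j}\propto w_{t,j}\exp(-\alpha\hat g_{t,j})$.
\item Bob makes a single-shot estimate $y_t$ of $\tr(\sigma A_t)$.
\end{enumerate}
The output is $f=N^{-1}\sum_ty_t$.

\medskip\noindent\emph{Circuits.} A circuit $U$ block-encodes the operator $\bra0U\ket0$. We use two results of Ref.~\cite{GSLW19} (Lemma 52 and Theorem 56 of the full version). First, a convex combination of block-encoded operators can be block-encoded with polynomial overhead. Second, let $Z$ be a block-encoded Hermitian contraction, and let $p$ be a real polynomial with $|p|\le1/2$ on $[-1,1]$. Then $p(Z)$ can be block-encoded with $O(\deg p)$ uses of the circuit for $Z$, and this circuit can be computed in polynomial time. Rounding errors can be made exponentially small, and we absorb them in the bias below.

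The operator $Z=H_t/B$ is a convex combination of the $S_j$. Both $\eta A_t/4$ and $Q_t/4$ are functions of $Z$ that are bounded by $1/4$ and have Lipschitz constant at most $B/\eta$. Put $\nu=\eta/(4B)$. By Jackson's theorem, polynomials of degree $O(BG/(\eta\nu))$ approximate these functions to error $\nu/G$. Thus both operators can be block-encoded to this error in polynomial time.

To estimate $\tr(S_jA_t\sigma A_t)$, Bob applies the circuit for $\eta A_t/4$ to a fresh copy and measures its ancillas. If they are all zero, he runs the Hadamard test for $S_j$ and records its outcome $\pm1$. Otherwise he records a random sign. This is a two-outcome measurement. He multiplies the outcome by $16/\eta^2$.

Alice proceeds in the same way with $Q_t/4$ and the factor $16$. She estimates $\tr(S_j\rho)$ by a Hadamard test. Bob obtains $y_t$ from a Hadamard test for $\eta A_t/4$, multiplied by $4/\eta$. Conditioned on the earlier rounds,
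\begin{align*}
|\hat g_{t,j}|&\le G,&|\E\hat g_{t,j}-g_{t,j}|&\le\nu,\\
|y_t|&\le4/\eta,&|\E y_t-\tr(\sigma A_t)|&\le\nu .
\end{align*}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
For any sequence of losses in $[-G,G]$, the exponential weights rule satisfies~\cite[Theorem 2.2]{CL06}
\[
\frac1N\sum_tw_t\cdot\hat g_t\le\min_j\frac1N\sum_t\hat g_{t,j}+G\sqrt{\frac{2\ln M}N}.
\]
Apply the one-sided Azuma--Hoeffding inequality to the sequence $w_t\cdot\hat g_t$ and to each of the $M$ sequences $\hat g_{t,j}$. Each average deviates from the average of its conditional means by more than $G\sqrt{2\ell/N}$, in the unfavourable direction, with probability at most $e^{-\ell}$. So, with probability at least $1-\gamma/2$,
\[
\frac1N\sum_tw_t\cdot g_t\le\min_j\frac1N\sum_tg_{t,j}+3G\sqrt{\frac{2\ell}N}+2\nu .
\]
The last two terms add up to at most $\eta/B$. The minimum equals $-\|\rho-\bar\omega\|_\cP$, because the $S_j$ come in pairs of opposite sign. Also $Bw_t\cdot g_t=\tr[H_t(\rho-\omega_t)]$. Multiplying by $B$ proves Eq.~\eqref{eq:regret}.

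The same concentration inequality gives
\[
|f-\bar a|\le\nu+\frac4\eta\sqrt{\frac{2\ell}N}\le\eta,
\]
except with probability $2e^{-\ell}\le\gamma/2$. Finally, $N=O(\delta^{-2}\ep^{-6}\ell)$, and each round uses $O(m)$ copies.

For $\cP=\cP_k$, replace the Hadamard tests for the $S_j$ by a measurement of each qubit in a uniformly random Pauli basis~\cite{HKP20}. For a string of weight $v$, use $3^v$ times the product of the outcomes on its support if the filter succeeded and the bases match, and use zero otherwise. One copy then provides estimates for all $j$ at once. The proof did not use independence between different $j$, so it applies with $G$ replaced by $3^kG$. Each party now uses two copies per round.
\end{proof}

\section{From an equality test to a dictionary}\label{app:dict}

We prove (a)$\Rightarrow$(b) in Theorem~\ref{thm:char}. The uniform convergence step is a version of Aaronson's learning theorem~\cite{Aa07}.

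By padding, assume that Bob makes exactly $L=\poly(n,1/\ep)$ measurements. A two-outcome measurement has effects $(I\pm P)/2$. If it applies a circuit $V$ and reads the first qubit, then $P=\bra0V^\dagger Z_1V\ket0$ is an observable in our sense.

Alice simulates both sides of the test on her own copies of $\psi$. She chooses $j\in\{1,\dots,L\}$ uniformly and records the observable of Bob's $j$th measurement. Let $\mu$ be the distribution of this observable. Her dictionary consists of $I$ and $m=(120L)^2n$ independent samples $P_1,\dots,P_m$ from $\mu$. She sets $\delta=1/(4L)$.

Let $\pi(\sigma)$ be the probability that the test accepts when Bob holds $\sigma$. Consider the hybrid in which Bob's first $j$ copies are $\psi$ and the others are $\sigma$. Hybrids $j-1$ and $j$ differ only in the outcome distribution of the $j$th measurement. Its observable is distributed as in the run with $\sigma=\psi$. Summing over $j$ gives
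\begin{equation}\label{eq:hybrid}
|\pi(\sigma)-\pi(\psi)|\le\frac L2\,\E_{P\sim\mu}|\tr[P(\sigma-\psi)]| .
\end{equation}

Write $v_\sigma(P)=\tr[P(\sigma-\psi)]$ and
\[
W=\sup_\sigma\Big(\E_{P\sim\mu}|v_\sigma(P)|-\frac1m\sum_{a=1}^m|v_\sigma(P_a)|\Big).
\]
Taking $\sigma=\psi$ shows that $W\ge0$. Let $s_a$ be independent random signs. Symmetrization, followed by the contraction lemma for the $1$-Lipschitz function $|\cdot|$~\cite[Lemmas 26.2 and 26.9]{SB14}, gives
\[
\E W\le\frac2m\E\sup_\sigma\sum_as_av_\sigma(P_a)
=\frac2m\E\,\lambda_{\max}\Big(\sum_as_aP_a\Big).
\]
For Hermitian contractions in dimension $2^n$, the last expectation is at most $\sqrt{2mn\ln2}$~\cite[Theorem 4.6.1]{Tr15}. Hence $\E W\le3\sqrt{n/m}$. By Markov's inequality, $W\le1/(4L)$ with probability at least $9/10$.

On this event, let $\sigma$ be any state with $\|\sigma-\psi\|_\cP\le\delta$. Then $\E_\mu|v_\sigma|\le1/(2L)$, and Eq.~\eqref{eq:hybrid} gives $\pi(\sigma)\ge2/3-1/4>1/3$. By (a), $\tr(\psi\sigma)>1-\ep$. Therefore $u_\delta(\psi)^2\le\ep$. \qed

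\section{Limits of robustness}\label{app:lower}

We use the following theorem of Anshu, Landau and Liu~\cite{ALL22}. Suppose that Alice and Bob receive copies of Haar-random states $\phi,\phi'\in\mathbb C^D$ that are either equal or independent. Any LOCC protocol that decides which is the case with probability at least $2/3$ needs $\Omega(\sqrt D)$ copies.

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
We follow the phase averaging argument of Ref.~\cite{ALL22}. Take
\[
H=\ket1\bra1_0+\ket0\bra0_0\sum_{i=1}^n\ket1\bra1_i .
\]
Its unique ground state is $\ket0\ket{0^n}$, and its gap is one. Let $\rho$ and $\sigma$ be the pure states
\[
\sqrt{1-\tau}\,\ket0\ket{0^n}+\sqrt\tau\,e^{i\vartheta}\ket1\ket\phi
\quad\text{and}\quad\ket1\ket{\phi'}.
\]
Then $\tr(\rho H)=\tau$ and $F(\rho,\sigma)=\sqrt\tau\,|\langle\phi|\phi'\rangle|$ for every $\vartheta$.

Average $\rho^{\otimes L}$ over a uniform $\vartheta$. The result is a mixture over a binomially distributed number $j$. Its $j$th component is the uniform superposition of all placements of $j$ copies of $\ket1\ket\phi$ among $L-j$ copies of $\ket0\ket{0^n}$. This component is the image of $\ket\phi^{\otimes j}$ under an isometry that does not depend on $\phi$.

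The parties can therefore run an $L$-copy protocol for $\rho,\sigma$ using $L$ copies of $\phi$ and $\phi'$. For independent states, $|\langle\phi|\phi'\rangle|\le1/10$ with probability $1-o(1)$. Comparing the estimate with $\sqrt\tau/2$ thus solves the problem above, and $L=\Omega(2^{n/2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prs}]
The assumption implies the existence of pseudorandom states $\phi_\kappa$ on $\lambda$ qubits~\cite{JLS18}. For each key $\kappa$, a circuit of $T_0=\poly(\lambda)$ two-qubit gates prepares $\phi_\kappa$ and returns its ancillas to zero. For a random key, polynomially many copies are computationally indistinguishable from copies of a Haar-random state.

Pad the circuit with identity gates to length $T=\lceil T_0/\tau\rceil$. Its history state, with a unary clock, is the unique ground state of a $5$-local Hamiltonian with $O(T)$ bounded terms and gap $1/\poly(T)$~\cite{Ah07}. Let $\rho_\kappa$ be the normalized restriction of the history state to times $t\ge T_0$. Its squared fidelity with the history state is $1-T_0/(T+1)\ge1-\tau$. It is the tensor product of $\phi_\kappa$ with a fixed, efficiently preparable state.

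Give $\rho_\kappa$ to Alice and $\rho_{\kappa'}$ to Bob, with random keys that are either equal or independent. In the first case the fidelity is one. In the second it is at most $1/10$ except with negligible probability, since otherwise a swap test would contradict pseudorandomness. The supposed protocol therefore identifies the case with probability $9/10-o(1)$.

Because the protocol runs in polynomial time, replacing the pseudorandom states by Haar-random ones changes this probability only negligibly. This contradicts the lower bound of Ref.~\cite{ALL22}.
\end{proof}

\end{document}
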